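# Identifying All ε-Best Arms in (Misspecified) Free–Wilson Libraries: The Size of the Answer Sets the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Free–Wilson library, a compound carries one of $l$ substituents at each of $N$ sites, and its mean reward is the sum of their effects. General linear bandit methods identify all ε-best compounds with order $N^2/\xi^2$ samples and in time exponential in $N$, where $\xi$ is the distance from the threshold to the nearest mean. We show that the cost is governed by the number $m$ of ε-best compounds. For fixed $l$ and $m\ge2$, the minimax sample complexity at confidence $1-\delta$ is
$$\Theta\big(N+\xi^{-2}[\log N+\log m\,\log(m/\delta)]\big).$$
An algorithm that knows neither $m$ nor $\xi$ attains this rate up to an iterated logarithm, without enumerating the library. If the additive model is accurate only to within $\rho\xi$, the coefficient of $\xi^{-2}$ becomes $m^{\Theta(\rho^2)}$, up to logarithmic factors, for every $\rho<1/4$. The constant $1/4$ is sharp: above it, the coefficient is at least linear in $N$ even for $m=1$.

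**Key words:** ranking and selection; pure exploration; factorial experiments; output-sensitive algorithms; model misspecification

## 1. Introduction

This paper asks how the cost of listing every near-optimal candidate depends on the length of the list. An experimenter tests candidates one at a time, sees noisy outcomes, and must report exactly those whose means are within ε of the best. Li, Ma, Hua and Zhu (2025) study this task for linear bandits and apply their algorithm, LinFACT, to drug discovery. Their test case is a Free–Wilson library (Free and Wilson 1964) with five sites and 960 compounds, of which 20 are ε-best.

A library with $N$ sites and $l$ substituents per site has $K=l^N$ compounds and about $d=Nl$ features. The general guarantees deteriorate in three ways as $N$ grows. The sample bound contains $d\log K$, the running time contains $K$, and the tolerated model error shrinks like $1/\sqrt d$. The list that the experimenter wants may nevertheless stay short. Must a short list from a large library be expensive?

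We show that it need not be. Suppose an ε-best compound differs from the best one at $k$ sites. Restoring the best substituent at any subset of these sites gives another ε-best compound, so $2^k\le m$. The whole answer therefore lies within $\log_2m$ substitutions of the optimum, although the sites involved are unknown and may number far more than $\log_2 m$. We turn this elementary fact into an algorithm, show that it survives noise and misspecification, and prove that the resulting rates cannot be improved.

### 1.1. Main Contributions

- *Matching Bounds on the Sample Complexity:* For every fixed $l$, we determine the minimax complexity up to a constant factor, jointly in $N$, $m$, $\xi$ and $\delta$ (Theorems 1 and 2). The $\log^2m$ lower bound comes from placing an error-correcting code on the threshold.

- *An Output-Sensitive Algorithm:* Our algorithm, SAGE, grows the answer outward from one compound. Its running time is polynomial in $d$, $m$ and the number of samples.

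- *A Sharp Tolerance for Misspecification:* Model error up to any fraction $\rho<1/4$ of the margin costs a factor $m^{\Theta(\rho^2)}$, up to logarithms. Beyond $1/4$, the coefficient of $\xi^{-2}$ jumps from logarithmic to at least linear in $N$ (Theorems 3 and 4).

Table 1 compares the guarantees for fixed $l$ and $\delta$, omitting iterated logarithms.

**Table 1. Guarantees on a Free–Wilson Library**

| | Li et al. (2025), Theorems 2 and 4 | This paper |
|---|---|---|
| Samples, exact model | $O(N^2/\xi^2)$ | $\Theta(N+(\log N+\log^2m)/\xi^2)$ |
| Compounds processed per round | up to $l^N$ | $O(mN)$ |
| Tolerated model error | below $\xi/(2\sqrt d)$ | below $\xi/4$ |

### 1.2. Related Literature

**All ε-Best Arms Identification.** Mason et al. (2020) introduced the problem for unstructured bandits, and Al Marjani et al. (2022) found its asymptotic complexity. The closest works are Mason et al. (2022) and Li et al. (2025), which treat linear and misspecified models. Their design-based bounds adapt to the instance, but they carry a factor $\log K=N\log l$, and their algorithms process every arm.

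**Product Arm Sets.** Zimmert and Seldin (2018) and Malek et al. (2023) exploit product structure to optimize a single arm. Our screening step retains a product set, as the latter do. Katz-Samuels et al. (2020) replace union bounds by Gaussian widths in best arm identification. Xu et al. (2026) give a top-arms bound for additive rewards that is polynomial in $N$ and $l$.

At fixed confidence, Maiti et al. (2026) show that finding *one* ε-best arm costs between $N^2l/\varepsilon^2$ and $N^2l\log l/\varepsilon^2$ in the worst case. Meisami (2026) shows that estimating the best value on the hypercube costs $\Theta(N^2/(\varepsilon^2\log N))$. Neither result involves $m$. Their hard instances need not have a margin, so our lower bound requires a different construction.

**Misspecification.** Du et al. (2020) and Lattimore et al. (2020) show that model error is amplified by about $\sqrt d$ in general. Chierichetti et al. (2015) and Feige et al. (2017) study the same effect when learning an approximately additive function on the whole hypercube. Theorem 4(a) adapts the hidden-direction construction of this literature.

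## 2. Problem Formulation

**Notations.** We write $[N]=\{1,\dots,N\}$. Logarithms are natural unless a base is shown. Constants hidden in $O$ and $\Omega$ are absolute unless $l$ is said to be fixed.

**Setting.** The library is $\mathcal X=[l]^N$ with $l\ge2$, and we put $K=l^N$ and $d=Nl$. Two compounds are *neighbors* if they differ at exactly one site. A function is *additive* if it has the form
$$g(x)=\sum_{n=1}^N\theta_n(x_n).$$
For a known $L\ge0$, the model $M_L$ consists of all $\mu:\mathcal X\to\mathbb R$ with $\|\mu-g\|_\infty\le L$ for some additive $g$. In the analysis we fix one such $g$. The effects $\theta_n(j)$ may be arbitrarily large.

**Assumption 1.** Each pull of $x$ returns an independent draw from a fixed 1-sub-Gaussian distribution with mean $\mu(x)$.

**Definition 1 (Good Set and Margin).** Given $\varepsilon>0$, the threshold is $\zeta=\max_x\mu(x)-\varepsilon$ and the good set is $G(\mu)=\{x:\mu(x)\ge\zeta\}$. The margin is $\min_x|\mu(x)-\zeta|$. The class $M_L(m,\xi)$ consists of all $\mu\in M_L$ with $|G(\mu)|\le m$ and margin at least $\xi$.

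The margin equals $\min(\alpha_\varepsilon,\beta_\varepsilon)$ in the notation of Li et al. (2025).

### 2.1. Probably Approximately Correct Framework

Throughout, $0<\delta\le1/10$. An algorithm is *δ-PAC* if, for every $\mu\in M_L$, it returns a wrong set with probability at most $\delta$, and it returns $G(\mu)$ with probability at least $1-\delta$ whenever the margin is positive.

**Definition 2 (Minimax Complexity).** A *certifying procedure* with budget $T$ makes at most $T$ adaptive pulls and then either returns a set or fails. It must satisfy two conditions:

1. For every $\mu\in M_L$, it returns a set other than $G(\mu)$ with probability at most $\delta$.
2. For every $\mu\in M_L(m,\xi)$, it returns $G(\mu)$ with probability at least $1-\delta$.

We write $T^\star_L(m,\xi,\delta)$ for the least budget at which such a procedure exists for every $\varepsilon>0$.

If a δ-PAC algorithm answers correctly within $T$ pulls with probability $1-\delta$ on the class, truncating it gives a certifying procedure. Conversely, running any δ-PAC algorithm after a failure turns a certifying procedure into a 2δ-PAC algorithm.

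### 2.2. Design of Experiment

We use the classical Rao–Hamming orthogonal arrays (Hedayat et al. 1999).

**Lemma 1 (Orthogonal Array).** *Let $q$ be a power of two, and let $p_1,\dots,p_N$ be distributions on $[l]$ whose values are positive multiples of $1/q$. There is an explicit list of $B\le q^2N$ compounds whose uniformly random row $z$ has pairwise independent coordinates with $z_n\sim p_n$. The length $B$ depends only on $q$ and $N$.*

Suppose this list is repeated for a total of $T$ pulls. The *marginal mean* of $(n,j)$ is the average reward over the $Tp_n(j)$ pulls with $z_n=j$. By pairwise independence, its expectation is within $L$ of
$$\bar g_p(n,j)=\theta_n(j)+\sum_{n'\ne n}\sum_{j'}p_{n'}(j')\theta_{n'}(j'). \tag{1}$$
Its noise is sub-Gaussian with variance proxy $1/(Tp_n(j))$.

From now on, $q$ is the power of two in $[4l,8l)$. We fix a distribution $U$ on $[l]$ whose values are multiples of $1/q$ and are at least $1/(2l)$.

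## 3. Lower Bound and Problem Complexity

**Theorem 1 (Lower Bound).** *Let $2\le m\le K$, $\bar l=\min(l,m)$ and $k=\lfloor\log m/\log\bar l\rfloor$. Then, already for unit-variance Gaussian rewards,*
$$T_0^\star(m,\xi,\delta)=\Omega\Big(N+\xi^{-2}\Big[\log N+\bar l\,k\log\frac1\delta+\bar l\,k^2\Big]\Big).$$

The proof is in Section EC.1. The last term is the substantial one. It needs exponentially many nearby instances with distinct answers, and each must keep *every* compound away from its threshold.

We obtain these instances from a subset-sum equation whose solutions form a code with linear minimum distance. A perturbation of order $\xi/k$ per site then lifts one chosen codeword across the threshold and leaves the others below it. The construction uses a ratio $\varepsilon/\xi$ that is polynomial in $m$, which Definition 2 permits.

## 4. Algorithm and Upper Bound

### 4.1. Algorithm

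SAGE (**S**creen, **A**nchor, **G**row by **E**xpansion) works in rounds. Each round ranks the substituents, estimates the threshold, and searches outward from the empirical best compound. We state the two subroutines for general $L$ because Section 5 reuses them.

**Sampling Rule.** The first half of a round is a balanced screening experiment.

> **Algorithm 1. Subroutine: Screening**
>
> 1. **Input:** accuracy $\gamma$, level $\delta'$, and a budget $T\ge4l\gamma^{-2}\log(2d/\delta')$ divisible by $B$.
> 2. Make $T$ pulls from the array with all $p_n=U$. Let $\tilde\theta_n(j)$ be the marginal means.
> 3. At each site, give the substituents ranks $\mathrm{rk}_n(j)\in[l]$ in decreasing order of $\tilde\theta_n$. The *center* $c$ is the compound with all ranks equal to 1.
> 4. Put $H_n=\{j:\tilde\theta_n(j)\ge\tilde\theta_n(c_n)-4L-2\gamma\}$ and $\mathcal H=\prod_nH_n$.

By a union bound, the event
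$$\mathcal E_1=\big\{|\tilde\theta_n(j)-\bar g_U(n,j)|\le L+\gamma\text{ for all }n,j\big\}$$
has probability at least $1-\delta'$. The next lemma shows that accuracy of order $\xi$ *per site* is enough, because the margin prevents errors at different sites from accumulating.

**Lemma 2 (Locality).** *On $\mathcal E_1$, the set $\mathcal H$ contains every maximizer of $\mu$ and of $g$. If also the margin is at least $\xi>4L+2\gamma$, then*
$$\mathcal H\subseteq G(\mu)\qquad\text{and}\qquad\prod_n\mathrm{rk}_n(x_n)\le|G(\mu)|\quad\text{for all }x\in G(\mu).$$

The second half of the round makes $T$ pulls from an array that favors the top ranks:
$$p_n(j)\ge\frac1q\Big\lceil\frac{q}{4\,\mathrm{rk}_n(j)^2}\Big\rceil\ge\max\Big\{\frac1{4\,\mathrm{rk}_n(j)^2},\frac1{8l}\Big\}. \tag{2}$$
Such a $p_n$ exists because the ceilings sum to at most $l+q\pi^2/24<q$.

**Estimation.** Let $\hat\theta_n(j)$ be the marginal means of the second array, and define
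$$\hat D(x)=\sum_n\big(\hat\theta_n(x_n)-\hat\theta_n(c_n)\big),\qquad v(x)=\sum_{n:\,x_n\ne c_n}\Big(\frac1{p_n(x_n)}+\frac1{p_n(c_n)}\Big).$$
The threshold is anchored by
$$\hat D^*=\max_{x\in\mathcal H}\hat D(x),\qquad e_0=\sqrt{2T^{-1}\max_{x\in\mathcal H}v(x)\,\log(2|\mathcal H|/\delta')}.$$
Both maxima can be computed site by site.

The search needs estimates of $F(y)=g(y)-\zeta$. For the center we use $\hat F(c)=\varepsilon-\hat D^*$ with radius $e(c)=e_0$. If $x$ is the $i$-th compound expanded and its neighbor $y$ differs from it at site $n$, we use
$$\begin{aligned}\hat F(y)&=\hat D(x)+\tilde\theta_n(y_n)-\tilde\theta_n(x_n)-\hat D^*+\varepsilon,\\ e(y)&=\sqrt{2T^{-1}v(x)\log(2i(i+1)/\delta')}+2\gamma+e_0.\end{aligned} \tag{3}$$

**Stopping Rule and Decision Rule.** The search gives up at the first doubtful compound. This keeps rounds with too little data computationally cheap.

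> **Algorithm 2. Subroutine: Search**
>
> 1. To *examine* $y$: accept it if $\hat F(y)>e(y)+L$, reject it if $\hat F(y)<-e(y)-L$, and otherwise **fail**.
> 2. Examine $c$, and **fail** unless it is accepted.
> 3. Take the accepted compounds in order of acceptance. *Expand* each one by examining its unexamined neighbors in a fixed order.
> 4. When all accepted compounds have been expanded, **return** the accepted set.

The *ideal search* is the same routine with the rule "accept $y$ if $y\in G(\mu)$, and reject it otherwise". It depends only on $\mu$ and $c$. A run is *valid* if $|\hat F(y)-F(y)|\le e(y)$ at every examination whose preceding decisions all agree with the ideal search.

**Lemma 3 (Search).** *A valid run accepts only good compounds, and any set that it returns equals $G(\mu)$. If moreover $c\in G(\mu)$ and the margin exceeds $2L+2e(y)$ at every examination, then the run does not fail.*

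**The Complete Algorithm.**

> **Algorithm 3. SAGE** (for $L=0$)
>
> For $r=1,2,\dots$:
>
> 1. Set $T=2^{r-1}B$, $\delta'=\delta/(3r(r+1))$ and $\gamma=2\sqrt{l\log(2d/\delta')/T}$.
> 2. Call Algorithm 1.
> 3. Make $T$ pulls from an array satisfying (2).
> 4. Call Algorithm 2 with the estimates (3). Stop if it returns a set.

### 4.2. Upper Bound

Define
$$\Phi(m,\xi,\delta)=l^2N+\frac{l}{\xi^2}\Big[\log\frac d\delta+\log_lm\,\log\frac m\delta\Big].$$

**Theorem 2 (Upper Bound).** *For all $m\ge1$ and $\xi>0$, we have $T_0^\star(m,\xi,\delta)=O(\Phi(m,\xi,\delta))$.*

*Moreover, SAGE is δ-PAC on $M_0$. For every $\mu\in M_0(m,\xi)$, with probability at least $1-\delta$, it returns $G(\mu)$ after*
$$O\big(\Phi(m,\xi,\delta/\log(e+1/\xi))\big)$$
*pulls, using a number of arithmetic operations polynomial in $d$, $m$ and the number of pulls.*

The proof is in Section EC.3. Together, the two theorems give the rate.

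**Corollary 1.** *For fixed $l$ and all $2\le m\le K$,*
$$T_0^\star(m,\xi,\delta)=\Theta\Big(N+\frac{\log N+\log m\,\log(m/\delta)}{\xi^2}\Big).$$

**Remark 1 (Many Substituents).** When $m\ge\max(l,N)$, the coefficients of $\xi^{-2}$ in the two theorems differ by a factor $O(\log l)$. The same factor separates the bounds of Maiti et al. (2026) for one ε-best arm. We do not close this gap.

## 5. Model Misspecification

Now let $L=\rho\xi$. The procedures in this section take $L$, $m$ and $\xi$ as inputs. By Definition 2, wrong guesses of $m$ and $\xi$ may cause failure, but they do not weaken the guarantee against wrong answers.

### 5.1. Upper Bounds with Misspecification

**Theorem 3 (Upper Bounds, Misspecification).**

*(a) If $\rho\le1/4-\eta$ for some $\eta>0$, then*
$$T_L^\star(m,\xi,\delta)=O\Big(m\Big[\frac{l^2N}{\eta^2}+\frac{l}{\eta^3\xi^2}\log\frac{md}\delta\Big]\Big).$$

*(b) If $3000\,l\rho^2\le1$, then*
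$$T_L^\star(m,\xi,\delta)=O\Big(l\,m^{3000\,l\rho^2}\log(2m)\log\frac{md}\delta\,\big[\xi^{-2}+lN\log(2m)\big]\Big).$$

Both procedures use Algorithms 1 and 2 with a new estimator. In (a), one array concentrated around an accepted compound estimates all of its neighbors with bias barely above $L$. In (b), a single random sample is reweighted toward each compound, and the strength of the reweighting trades bias against variance. The proofs are in Section EC.4.

### 5.2. Lower Bounds and Insights

**Theorem 4 (Lower Bounds, Misspecification).** *Let rewards be Gaussian with unit variance.*

*(a) If $\rho\le1/4$ and $2\le m\le2^N$, then*
$$T_L^\star(m,\xi,\delta)\ge\frac{m^{\rho^2/3}}{\xi^2}\log\frac1{2.4\delta}.$$

*(b) If $\rho>1/4$, then*
$$T_L^\star(1,\xi,\delta)\ge\frac{N(l-1)}{2\xi^2}\log\frac1{2.4\delta}.$$

The proofs are in Section EC.5. To interpret the bounds, fix $l$ and $\delta$, and let $\xi^{-2}\ge N$ so that noise dominates the start-up cost.

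*The price is a power of the output size.* For each $\rho<1/4$, the quantity $\xi^2T_L^\star$ is $m^{\Theta(\rho^2)}$ up to factors polylogarithmic in $m$ and $N$. In particular, model error of order $\xi/\sqrt{\log m}$ keeps it polylogarithmic, however large $d$ is.

*One quarter is a sharp threshold.* For fixed $m$, the quantity $\xi^2T_L^\star$ is $O(\log(2N))$ for each $\rho<1/4$ and $\Omega(N)$ for each $\rho>1/4$. Above the threshold, every neighbor of the best compound may have to be tested separately.

## 6. Conclusion

For additive libraries, the coefficient of $\xi^{-2}$ in the sample complexity is set by the size of the answer and depends only logarithmically on the number of sites. The same principle gives an efficient algorithm and a tolerance for model error that does not shrink with the dimension. Our results are minimax statements, and their constants have not been optimized.

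**Future Research Directions.** The exact dependence on $l$, the exact exponent of $m$ as a function of $\rho$, and the case $\rho=1/4$ remain open. Another question is which sparse interactions between sites preserve Lemma 2.

---

# E-Companion

## EC.1. Proof of Theorem 1

Fix a budget $T$ at which certifying procedures exist for every ε. We prove each term of the bound separately, using the lemmas of Section EC.6. Note that $1\le k\le N$ and $\bar l^{\,k}\le m$.

To *disable* a substituent means to give it the effect $-\Lambda$. The constant $\Lambda$ is common to the instances being compared, and so large that every compound containing that substituent is more than $\xi$ below the threshold. To *freeze* a site means to give one substituent the effect 0 and disable the rest.

### Step 1: The Term $N$

Take $\varepsilon=\xi$, $\theta_n(1)=0$, $\theta_n(2)=w_n$, and $\theta_n(j)=-2\xi$ for $j>2$. Draw $w\sim\mathcal N(0,s^2I_N)$. For large $s$, all $|w_n|\ge2\xi$ with probability at least 0.99. In that case the instance lies in $M_0(1,\xi)$, and its good set reveals the signs of $w$. The procedure therefore yields $\hat\sigma\in\{\pm1\}^N$ equal to $\mathrm{sign}(w)$ with probability at least 0.89.

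Since $\mathbb E\|w\|_1^2\le s^2N^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle\hat\sigma,w\rangle\ge\mathbb E\|w\|_1-2\,\mathbb E\big[\|w\|_1\mathbf 1\{\hat\sigma\ne\mathrm{sign}(w)\}\big]\ge sN\big(\sqrt{2/\pi}-2\sqrt{0.11}\big)\ge sN/8.$$

Given the data, $w$ is Gaussian with some mean $\hat w$ and covariance $(s^{-2}I+V)^{-1}$, where the information matrix $V$ has rank at most $T$. This covariance has trace at least $s^2(N-T)$, so $\mathbb E\|\hat w\|_2^2\le s^2T$. Hence
$$\mathbb E\langle\hat\sigma,w\rangle=\mathbb E\langle\hat\sigma,\hat w\rangle\le s\sqrt{NT}.$$
It follows that $T\ge N/64$.

### Step 2: The Term $\bar l k\log(1/\delta)$

Take $\varepsilon=\xi$. At each of the first $k$ sites, give $\bar l$ substituents the effect 0 and disable the rest. Freeze the other sites. This instance $\mu$ lies in $M_0(m,\xi)$.

Independently at each of the first $k$ sites, choose a uniformly random ordered pair of distinct enabled substituents. Add $\xi/k$ to the first and subtract $\xi/k$ from the second, and call the result $\mu'$. Two members of $G(\mu)$ now differ by $2\xi>\varepsilon$, so $G(\mu')\ne G(\mu)$.

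For every $x$, the site perturbations are independent and centered, so
$$\mathbb E(\mu'(x)-\mu(x))^2\le k\cdot\frac{\xi^2}{k^2}\cdot\frac2{\bar l}.$$
Lemma EC.1 gives $T\ge\bar lk\,\xi^{-2}\log(1/(2.4\delta))$.

### Step 3: The Term $\log N$

Take $\varepsilon=\xi$, and let $\mu_0$ have $\theta_n(1)=0$ and all other effects equal to $-2\xi$. Obtain $\mu_n$ by raising $\theta_n(2)$ to 0. The instances $\mu_1,\dots,\mu_N$ lie in $M_0(2,\xi)$ and have distinct good sets.

The law of the data under each of them has KL divergence at most $2\xi^2T$ from its law under $\mu_0$. Fano's inequality gives $0.9\log N\le2\xi^2T+\log2$. This proves the claim for $N\ge3$, and Step 2 covers $N\le2$.

### Step 4: The Term $\bar lk^2$

By Step 2, we may assume that $k$ exceeds an absolute constant. Take $Q$, $w_1,\dots,w_k$, $t_0$ and $\mathcal C$ from Lemma EC.3, and put $h=\lfloor\bar l/2\rfloor$.

At each of the first $k$ sites, enable $2h$ substituents, labeled by pairs $(j,b)\in\{0,\dots,h-1\}\times\{0,1\}$. Freeze the other sites. An enabled compound is then a sequence $x=((j_n,b_n))_{n\le k}$. Define the integer-valued additive function
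$$f(x)=\sum_{n=1}^kw_nb_n+(kQ+1)\sum_{n=1}^{k-1}h^{n-1}(j_n-j_k).$$
Because $|\sum_nw_nb_n-t_0|\le kQ$, the equality $f(x)=t_0$ forces the second sum to vanish. Uniqueness of base-$h$ expansions then forces all $j_n$ to be equal, which is trivial if $h=1$. Therefore
$$f(x)=t_0\iff j_1=\dots=j_k\text{ and }b\in\mathcal C.$$

For $\sigma=(\sigma_0,\dots,\sigma_{h-1})\in\mathcal C^h$, define an additive instance on the enabled compounds by
$$\mu_\sigma(x)=40\xi f(x)+u_\sigma(x),\qquad u_\sigma(x)=\frac{20\xi}k\sum_{n=1}^k\mathbf 1\{b_n=\sigma_{j_n,n}\}.$$
Since $0\le u_\sigma\le20\xi$, every maximizer of $\mu_\sigma$ maximizes $f$. Thus $\max\mu_\sigma$ takes at most $k+1$ values as $\sigma$ varies. Choose $\Sigma\subseteq\mathcal C^h$ on which it is constant, with $|\Sigma|\ge2^{kh/3}/(k+1)$. Choose ε so that the common threshold is $\zeta=40\xi t_0+19\xi$.

For $\sigma\in\Sigma$, the enabled compounds fall into three cases:

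- If $f(x)\ne t_0$, then $|\mu_\sigma(x)-\zeta|\ge21\xi$.
- If $f(x)=t_0$ with common label $j$ and $b=\sigma_j$, then $\mu_\sigma(x)=\zeta+\xi$. In particular, $\varepsilon>0$.
- If $f(x)=t_0$ with common label $j$ and $b\ne\sigma_j$, then $b$ and $\sigma_j$ differ in at least $k/10$ places. Hence $\mu_\sigma(x)\le\zeta-\xi$.

So $\mu_\sigma\in M_0(m,\xi)$, and its good set determines $\sigma$.

Write $u_\sigma(x)=\langle a(x),\vartheta_\sigma\rangle$, where $a(x)\in\{0,1\}^{2hk}$ indicates the enabled substituents of $x$ at the first $k$ sites. Then $\|a(x)\|_2^2\le k$ for every compound, and $\|\vartheta_\sigma\|_2^2=400\xi^2h/k$. Lemma EC.2, applied to the disjoint events that the procedure returns $G(\mu_\sigma)$, gives
$$0.9\cdot\frac{2^{kh/3}}{k+1}\le\exp\big(20\xi\sqrt{hT}\big).$$
For large $k$, the left side is at least $e^{kh/5}$. Hence $T\ge10^{-4}hk^2\xi^{-2}$. Since $h\ge\bar l/3$, the theorem follows. ∎

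## EC.2. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* On $\mathcal E_1$, equation (1) shows that every difference $\tilde\theta_n(j)-\tilde\theta_n(j')$ is within $2L+2\gamma$ of $\theta_n(j)-\theta_n(j')$.

If $x$ maximizes $\mu$, then $\theta_n(x_n)\ge\max_j\theta_n(j)-2L$ for every $n$. Otherwise a single substitution would increase $\mu$. The same inequality holds trivially if $x$ maximizes $g$. In both cases $\tilde\theta_n(x_n)\ge\tilde\theta_n(c_n)-4L-2\gamma$, so $x\in\mathcal H$.

Now let the margin be at least $\xi>4L+2\gamma$. Call a substitution *safe* if it lowers $g$ by less than $2(\xi-L)$. If a safe substitution turns a good $x$ into $y$, then
$$\mu(y)\ge g(y)-L>g(x)+L-2\xi\ge\mu(x)-2\xi\ge\zeta-\xi.$$
By the margin condition, $y$ is good as well. Any number of safe substitutions therefore preserves goodness.

Every $j\in H_n$ satisfies $\theta_n(j)\ge\max_{j'}\theta_n(j')-6L-4\gamma$, and $6L+4\gamma<2(\xi-L)$. So inserting a member of $H_n$ is always safe. Starting from a maximizer of $\mu$, we obtain $\mathcal H\subseteq G(\mu)$.

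Replacing a substituent by one of smaller rank lowers $g$ by at most $2L+2\gamma$, so this is also safe. For a good $x$, all compounds $y$ with $\mathrm{rk}_n(y_n)\le\mathrm{rk}_n(x_n)$ at every site are therefore good. There are $\prod_n\mathrm{rk}_n(x_n)$ of them. ∎

*Proof of Lemma 3.* Suppose $|\hat F(y)-F(y)|\le e(y)$. Acceptance implies $F(y)>L$, so $y$ is good. Rejection implies $F(y)<-L$, so $y$ is not good. By induction, a valid run follows the ideal search until it stops.

Suppose the run returns $S$. Then $S\subseteq G(\mu)$, and every neighbor of $S$ outside $S$ was rejected. Let $A=\{y:F(y)\ge-L\}$. This set contains $G(\mu)$, hence also $c$, and it contains no rejected compound.

The set $A$ is connected under the neighbor relation. Indeed, from any of its points we can insert the substituents of a fixed maximizer of $g$ one at a time without decreasing $g$. It follows that $A\subseteq S$, and so $S=G(\mu)$.

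Finally, let the margin be $\xi>2L+2e(y)$. A good $y$ has $\hat F(y)\ge\xi-L-e(y)>e(y)+L$ and is accepted. By symmetry, any other $y$ is rejected. If $c$ is good, the run therefore cannot fail. ∎

## EC.3. Proof of Theorem 2

Here $L=0$ and $\mu=g$. Put $D(x)=g(x)-g(c)$.

### Step 1: Clean Events

Fix a round and condition on its screening data. If $(z_t,X_t)_{t\le T}$ are the pulls and rewards of the second array, then
$$\hat D(x)=\frac1T\sum_t\phi_x(z_t)X_t,\qquad\phi_x(z)=\sum_{n:\,x_n\ne c_n}\Big(\frac{\mathbf 1\{z_n=x_n\}}{p_n(x_n)}-\frac{\mathbf 1\{z_n=c_n\}}{p_n(c_n)}\Big).$$
Over a random row, the summands of $\phi_x$ are centered and pairwise independent. Hence $T^{-1}\sum_t\phi_x(z_t)^2=v(x)$. By (1), $\hat D(x)$ has mean $D(x)$, and its noise has variance proxy $v(x)/T$.

The set $\mathcal H$ and the compounds $x^1,x^2,\dots$ expanded by the ideal search are fixed by the conditioning. By union bounds, each of the following events has probability at least $1-\delta'$:
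$$\begin{aligned}\mathcal E_2&=\big\{|\hat D(x)-D(x)|\le e_0\text{ for all }x\in\mathcal H\big\},\\ \mathcal E_3&=\Big\{|\hat D(x^i)-D(x^i)|\le\sqrt{2T^{-1}v(x^i)\log(2i(i+1)/\delta')}\text{ for all }i\Big\}.\end{aligned}$$

### Step 2: Correctness

On $\mathcal E_1$, the set $\mathcal H$ contains a maximizer of $g$. Hence $F(c)=\varepsilon-\max_{\mathcal H}D$. For neighbors $x,y$ that differ at site $n$,
$$F(y)=D(x)+\theta_n(y_n)-\theta_n(x_n)-\max_{\mathcal H}D+\varepsilon.$$
Comparing with (3) shows that the run is valid on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

Since $\sum_r3\delta'=\delta$, these events hold in all rounds with probability at least $1-\delta$. In that case Lemma 3 shows that no round returns a wrong set. It also shows that each round expands at most $|G(\mu)|$ compounds, with fewer than $d$ examinations per expansion. This gives the bound on the running time.

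### Step 3: Variance on the Good Set

For integers $2\le s\le l$,
$$\min(s^2,l)\le\frac{2l}{\log l}\log s.$$
This is immediate for $s\ge\sqrt l$. For $2\le s<\sqrt l$, it holds because $s^2/\log s$ is increasing on $[2,\infty)$.

Let $\mu\in M_0(m,\xi)$ and $2\gamma<\xi$. By (2), a site at which $x$ has rank $s\ge2$ contributes at most $\min(4s^2,8l)+4\le10\min(s^2,l)$ to $v(x)$. Lemma 2 then gives, on $\mathcal E_1$,
$$v(x)\le\frac{20l}{\log l}\sum_n\log\mathrm{rk}_n(x_n)\le20\,l\log_lm\qquad\text{for all }x\in G(\mu).$$

### Step 4: Total Sample Count

Suppose the clean events hold and $2\gamma<\xi$. Then $c\in\mathcal H\subseteq G(\mu)$, and at most $m$ compounds are expanded, all of them good. Thus every radius satisfies
$$e(y)\le2\gamma+2\sqrt{40\,T^{-1}l\log_lm\,\log(2m(m+1)/\delta')}.$$
Both $2\gamma<\xi$ and $2e(y)<\xi$ hold once
$$T\ge C\,l\xi^{-2}\big[\log(d/\delta')+\log_lm\,\log(m/\delta')\big] \tag{EC.1}$$
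for an absolute constant $C$. By Lemma 3, the round then returns $G(\mu)$.

A single round with $\delta'=\delta/3$, using the least multiple of $B\le64l^2N$ that satisfies (EC.1), is a certifying procedure. This proves $T_0^\star=O(\Phi)$.

For SAGE, put $a=l\xi^{-2}(1+\log_lm)$. In round $r$, the right side of (EC.1) is $O(\Phi+a\log(r+1))$, and $r\le1+\log_2T$. The first round satisfying (EC.1) therefore has
$$T=O\big(\Phi+a\log\log(a+16)\big).$$
The budgets double, so the total number of pulls has the same order.

Finally, $\log\log(a+16)=O(\log(lm)+\log\log(e+1/\xi))$. The first summand is absorbed by $\Phi$, since
$$(1+\log_lm)\log(lm)\le3(\log l+\log_lm\,\log m).$$
The second is accounted for by replacing $\delta$ with $\delta/\log(e+1/\xi)$. ∎

## EC.4. Proof of Theorem 3

Both procedures begin with Algorithm 1 at level $\delta/3$, using the least admissible budget. They fail if $|\mathcal H|>m$ or if the search accepts more than $m$ compounds.

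In each case we show that the run is valid with probability at least $1-\delta$ for *every* $\mu\in M_L$. We also check that $\xi>4L+2\gamma$ and that the common radius $\bar e$ satisfies $\xi>2L+2\bar e$. Lemmas 2 and 3 then give both conditions of Definition 2.

### Part (a): Local Arrays

Take $\gamma=\eta\xi/2$, so that $4L+2\gamma<\xi$. Let $\lambda$ be the power of $1/2$ in $(\eta/4,\eta/2]$. Then $\lambda\le1/8$.

*Threshold.* Pull each compound of $\mathcal H$ exactly $\lceil2\gamma^{-2}\log(6m/\delta)\rceil$ times, and let $\hat\mu^*$ be the largest empirical mean. With probability at least $1-\delta/3$, all these means are accurate to within $\gamma$. On $\mathcal E_1$, this gives $|\hat\mu^*-\max\mu|\le\gamma$.

*Neighbors.* When expanding $x$, use the array with marginals
$$p_n(j)=(1-\lambda)\mathbf 1\{j=x_n\}+\lambda U(j).$$
Lemma 1 provides it with $q/\lambda$ in place of $q$. Repeat it until at least $4l\lambda^{-1}\gamma^{-2}\log(6md/\delta)$ pulls have been made, and call the marginal means $\hat\theta^x_n(j)$. The array around $c$ is pulled first and is also used to examine $c$.

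There are at most $m$ arrays, each with fresh noise, and $p_n(j)\ge\lambda/(2l)$. So with probability at least $1-\delta/3$, every $\hat\theta_n^x(j)$ is within $L+\gamma$ of $\bar g_p(n,j)$.

If $y$ agrees with $x$ outside site $n$, equation (1) gives
$$\bar g_p(n,y_n)=(1-\lambda)g(y)+\lambda\bar g_U(n,y_n).$$
On the three events above, the following estimate and radius therefore make the run valid:
$$\hat F(y)=\frac{\hat\theta_n^x(y_n)-\lambda\tilde\theta_n(y_n)}{1-\lambda}-\hat\mu^*+\varepsilon,\qquad\bar e=\frac{1+\lambda}{1-\lambda}(L+\gamma)+\gamma.$$
Since $(1+\lambda)/(1-\lambda)\le1+3\lambda$,
$$2L+2\bar e\le4L+6\lambda L+5\gamma\le(1-4\eta)\xi+\tfrac34\eta\xi+\tfrac52\eta\xi<\xi.$$

*Sample count.* Each local array costs $O(l^2N\eta^{-2}+l\eta^{-3}\xi^{-2}\log(md/\delta))$ pulls. The bound for $m$ such arrays also covers the screening and the threshold estimate. ∎

### Part (b): Reweighting One Sample

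The hypothesis implies $\rho\le1/32$. Put
$$\gamma=\xi/8,\qquad\kappa=\lfloor\log_2m\rfloor+1,\qquad\lambda=\max\{32\rho,(l\kappa)^{-1/2}\}\le1.$$
Then $4L+2\gamma<\xi$.

The procedure also fails if it is about to examine a compound that differs from $c$ at more than $\kappa$ sites. By Lemma 2, this does not happen on $\mathcal E_1$ in a valid run with $\mu\in M_L(m,\xi)$. When $|\mathcal H|\le m$, all members of the product set $\mathcal H$ are within this distance of $c$.

**Step 1: The Weights.** Let $z\sim U^{\otimes N}$, and let $X$ be its reward. Fix $y$ such that $S=\{n:y_n\ne c_n\}$ has $1\le|S|\le\kappa$. For $x\in\{y,c\}$, define
$$\psi_x(z)=\prod_{n\in S}\Big(1-\lambda+\frac{\lambda\mathbf 1\{z_n=x_n\}}{U(x_n)}\Big),\qquad\phi=\frac{\psi_y-\psi_c}\lambda.$$
The function $\psi_x$ is the density, relative to $U^{\otimes N}$, of a product distribution. That distribution mixes $U$ with weight $\lambda$ on $x_n$ at each site of $S$. Each factor of $\psi_x$ has second moment $1+\lambda^2(1/U(x_n)-1)$. Hence, for every additive $f$,
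$$\mathbb E[\phi f]=f(y)-f(c),\qquad\mathbb E|\phi|\le\frac2\lambda,\qquad\mathbb E\phi^2\le\frac2{\lambda^2}(1+2l\lambda^2)^\kappa. \tag{EC.2}$$

**Step 2: Removing the Large Effects.** Condition on the screening data, and assume $\mathcal E_1$. Let $\bar X$ be the average screening reward, and put
$$\tilde g(z)=\bar X+\sum_n(\tilde\theta_n(z_n)-\bar X).$$
For every $n$, we have $\bar X=\sum_jU(j)\tilde\theta_n(j)$. The same formulas, with $\bar g_U(n,j)$ in place of $\tilde\theta_n(j)$, produce $g$. Consequently,
$$g(z)-\tilde g(z)=f_0+\sum_nf_n(z_n),$$
where each $f_n$ is centered under $U$ and $|f_0|,|f_n|\le2(L+\gamma)\le\xi/2$.

Independence of the sites outside $S$ gives
$$\mathbb E\big[(X-\tilde g(z))^2\mid z_S\big]\le1+2L^2+\frac{\xi^2}2\big((|S|+1)^2+N\big)\le1+5\kappa N\xi^2.$$
Define $W=\tilde g(y)-\tilde g(c)+\phi(z)(X-\tilde g(z))$ and $D(y)=g(y)-g(c)$. Since $\phi$ depends only on $z_S$, (EC.2) yields
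$$|\mathbb EW-D(y)|\le\frac{2L}\lambda,\qquad\mathrm{Var}\,W\le s^2:=\frac2{\lambda^2}(1+2l\lambda^2)^\kappa(1+5\kappa N\xi^2).$$

**Step 3: Validity.** Draw a single sample of $O((1+s^2\xi^{-2})\log(md/\delta))$ independent pairs $(z,X)$. For each $y$, let $\hat D(y)$ be the median-of-means estimate of $\mathbb EW$ from Lemma EC.4, with accuracy $\xi/8$ and level $\delta/(6md)$. Put $\hat D(c)=0$.

Take a union bound over $\mathcal H$ and the compounds within distance $\kappa$ of $c$ that the ideal search examines in its first $m$ expansions. There are at most $3md$ of these, and they are fixed by the conditioning. With probability at least $1-\delta/2$, all of them satisfy
$$|\hat D(y)-D(y)|\le e_1:=2L/\lambda+\xi/8.$$
The set $\mathcal H$ contains a maximizer of $g$, and $|\max\mu-\max g|\le L$. So the run is valid with
$$\hat F(y)=\hat D(y)-\max_{\mathcal H}\hat D+\varepsilon,\qquad\bar e=2e_1+L.$$
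Moreover,
$$2L+2\bar e=4L+8L/\lambda+\xi/2\le\xi/8+\xi/4+\xi/2<\xi.$$

**Step 4: Sample Count.** We have $\lambda^{-2}\le l\kappa$ and
$$(1+2l\lambda^2)^\kappa\le\exp(2+2048\,l\rho^2\kappa)\le e^3m^{3000\,l\rho^2}.$$
Substituting into $s^2$ and adding the screening cost $O(l^2N+l\xi^{-2}\log(d/\delta))$ gives the stated bound. ∎

## EC.5. Proof of Theorem 4

### Part (a)

Take $\varepsilon=\xi$ and $k=\lfloor\log_2m\rfloor$. At each of the first $k$ sites, enable two substituents with effect 0. Freeze the other sites, as in Section EC.1. The resulting $\mu$ lies in $M_L(m,\xi)$.

Code the two enabled substituents by $\chi=\pm1$, and the disabled ones by $\chi=0$. For uniform $\sigma\in\{\pm1\}^k$, put
$$f_\sigma(x)=\frac\xi k\sum_{n\le k}\sigma_n\chi(x_n),\qquad\mu'=\mu+\mathrm{sign}(f_\sigma)\,(|f_\sigma|-L)_+.$$
The function $\mu'$ is within $L$ of the additive function $\mu+f_\sigma$, so $\mu'\in M_L$. The members of $G(\mu)$ coded by $\sigma$ and $-\sigma$ now differ by $2(\xi-L)>\varepsilon$. Hence $G(\mu')\ne G(\mu)$.

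By Hoeffding's inequality, for every $x$,
$$\mathbb E(\mu'(x)-\mu(x))^2\le\xi^2\,\mathbb P(|f_\sigma(x)|>L)\le2\xi^2e^{-k\rho^2/2}.$$
Lemma EC.1 and the inequality $k/2\ge(\log m)/3$ complete the proof. ∎

### Part (b)

Put $L_0=\min(L,\xi/2)$, so that $\xi<4L_0\le2\xi$. Take $\varepsilon=4L_0+\xi$. Let $|x|$ be the number of sites with $x_n\ne1$, and define
$$g(x)=-(2L_0+2\xi)|x|,\qquad\mu(x)=\begin{cases}g(x)-L_0,&|x|=1,\\ g(x)+L_0,&|x|\ne1.\end{cases}$$
The best mean is $L_0$, so $\zeta=-3L_0-\xi$. Compounds with $|x|=1$ have mean $\zeta-\xi$. Those with $|x|\ge2$ have mean at most $\zeta-3\xi$. Thus $\mu\in M_L(1,\xi)$.

Choose $y$ uniformly among the $N(l-1)$ compounds with $|y|=1$, and let $n$ be its changed site. Obtain $\mu'$ by adding $4L_0$ at $y$ alone. Then $\mu'(y)=L_0-2\xi$ lies strictly between $\zeta$ and $L_0$, so $y$ becomes good.

To check that $\mu'\in M_L$, take $g'(x)=g(x)+2L_0\mathbf 1\{x_n=y_n\}$. The difference $\mu'-g'$ equals $L_0$ at $y$. It equals $-L_0$ at every other $x$ with $x_n=y_n$, because those compounds have $|x|\ge2$. Elsewhere it equals $\mu-g=\pm L_0$.

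Finally, $\mathbb E(\mu'(x)-\mu(x))^2\le4\xi^2/(N(l-1))$ for every $x$. Lemma EC.1 gives the claim. ∎

## EC.6. Auxiliary Results

*Proof of Lemma 1.* Let $s$ be the least positive integer with $(q^s-1)/(q-1)\ge N$. By minimality, $q^s\le q^2N$. Choose pairwise linearly independent nonzero vectors $w_1,\dots,w_N\in\mathbb F_q^s$. Choose maps $\pi_n:\mathbb F_q\to[l]$ with $|\pi_n^{-1}(j)|=qp_n(j)$.

For each $u\in\mathbb F_q^s$, list the compound $(\pi_n(\langle u,w_n\rangle))_{n\le N}$. If $u$ is uniform, the inner products are uniform and pairwise independent. ∎

**Lemma EC.1 (Change of Measure).** *Consider a certifying procedure with budget $T$ and unit-variance Gaussian rewards. Let $\mu\in M_L(m,\xi)$. Let $\mu'$ be a random element of $M_L$ that takes finitely many values, each with $G(\mu')\ne G(\mu)$. If $\mathbb E(\mu'(x)-\mu(x))^2\le s$ for every $x$, then $T\ge2s^{-1}\log(1/(2.4\delta))$.*

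*Proof.* The procedure returns $G(\mu)$ with probability at least $1-\delta$ under $\mu$, and at most $\delta$ under each value of $\mu'$. Let $T_x$ be the number of pulls of $x$. The divergence decomposition and data processing (Kaufmann et al. 2016, Lemma 1) give
$$\frac12\sum_x\mathbb E_\mu[T_x]\,(\mu'(x)-\mu(x))^2\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta},$$
where kl is the binary relative entropy. Average this inequality over $\mu'$. ∎

The next lemma is an application of the Gaussian mixture identity used by Kakade and Ng (2004) and Abbasi-Yadkori et al. (2011).

**Lemma EC.2 (Counting Distinguishable Instances).** *Let $P_\vartheta$ be the law of $T$ adaptive pulls with rewards $\mathcal N(f(x)+\langle a(x),\vartheta\rangle,1)$, where $f$ is fixed and $\|a(x)\|_2^2\le k$. If $\|\vartheta_i\|_2\le R$ for all $i$ and the events $E_i$ are disjoint, then*
$$\sum_iP_{\vartheta_i}(E_i)\le\exp\big(R\sqrt{kT}\big).$$

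*Proof.* Let $\bar P$ be the mixture of $P_\vartheta$ over $\vartheta\sim\mathcal N(0,s^2I)$. For a transcript $(z_t,X_t)_{t\le T}$, put $V=\sum_ta(z_t)a(z_t)^\top$ and
$$J(\vartheta)=\frac12\sum_t\big(X_t-f(z_t)-\langle a(z_t),\vartheta\rangle\big)^2+\frac{\|\vartheta\|_2^2}{2s^2}.$$
The sampling rule contributes the same factor to every likelihood. Gaussian integration therefore gives
$$\frac{dP_\vartheta}{d\bar P}=\det(I+s^2V)^{1/2}\exp\Big(\frac{\|\vartheta\|_2^2}{2s^2}-J(\vartheta)+\min J\Big).$$
We have $\log\det(I+s^2V)\le s^2\,\mathrm{tr}V\le s^2kT$. So for $\|\vartheta\|_2\le R$, the ratio is at most $\exp(s^2kT/2+R^2/(2s^2))$ on every transcript. Take $s^2=R/\sqrt{kT}$ and use $\sum_i\bar P(E_i)\le1$. ∎

**Lemma EC.3 (A Code on a Hyperplane).** *For all sufficiently large $k$ and $Q=\lceil2^{0.6k}\rceil$, there are $w_1,\dots,w_k\in[Q]$ and an integer $t_0\in[0,kQ]$ such that*
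$$\mathcal C=\Big\{b\in\{0,1\}^k:\sum_nw_nb_n=t_0\Big\}$$
*has at least $2^{k/3}$ elements and minimum Hamming distance at least $k/10$.*

*Proof.* We use a Gilbert–Varshamov argument. Draw the $w_n$ independently and uniformly from $[Q]$. A fixed nonzero vector in $\{0,\pm1\}^k$ is orthogonal to $w$ with probability at most $1/Q$.

The number of such vectors with fewer than $k/10$ nonzero entries is at most $2^{(0.1+H_2(0.1))k}<2^{0.57k}<Q$, where $H_2$ is the binary entropy. So some $w$ is orthogonal to none of them. For this $w$, distinct binary vectors with the same weighted sum differ in at least $k/10$ places.

There are at most $kQ+1$ possible sums. One of them is therefore attained by at least $2^k/(kQ+1)\ge2^{k/3}$ vectors. ∎

**Lemma EC.4 (Median of Means; see Lugosi and Mendelson 2019).** *Consider independent copies of a random variable with variance at most $s^2$. Form $\lceil8\log(1/\delta')\rceil$ blocks of size $\lceil4s^2/t^2\rceil$. With probability at least $1-\delta'$, the median of the block averages is within $t$ of the mean.*
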